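# On Weakly Contracting Dynamics Driven by Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study globally weakly and locally strongly contracting dynamics under additive Brownian noise of arbitrary intensity. Without noise, these dynamics converge linear-exponentially in every norm. We show that this convergence always survives the noise if and only if the norm of weak contraction is differentiable: at a corner of the unit ball, centered noise can drive every solution to infinity at linear speed. Our main result is that in every polyhedral norm, including $\ell_1$ and $\ell_\infty$, a *constant* input removes this instability, however strong the noise. For differentiable and polyhedral norms, the stabilizing inputs form a nonempty open set, and the escape speed under any constant input equals its distance from this set. Odd vector fields need no input, in any norm. Finally, we characterize the linear programs whose noisy primal-dual dynamics converge.

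## I. Introduction

*Problem description and motivation:* Centorrino, Davydov, Gokhale, Russo and Bullo [1] proved that globally weakly and locally strongly contracting (GW-LS-C) dynamics approach their equilibrium at least linearly at first, and then exponentially. The class includes optimization flows and neural networks whose physical realizations are noisy. Far from the equilibrium, only a bounded restoring speed is guaranteed, and the robustness theorem of [1] accordingly concerns small bounded inputs.

We ask whether linear-exponential convergence survives a disturbance that is large but centered, and whether it can be restored without feedback when it does not. The answer depends on the shape of the unit ball, which has no qualitative effect in [1].

*Literature review:* Convergence of GW-LS-C dynamics is studied in [1]–[3]. Stochastic contraction estimates typically assume strong contraction, either globally [5]–[7] or at large distances [7], [9]–[11]. For additive noise and $C^2$ norms, stochastic contraction in the sense of [8] is in fact equivalent to strong contraction of the drift. GW-LS-C dynamics need not meet these hypotheses. For gradients of convex functions, and more generally under an inward radial drift, ergodicity follows from standard Lyapunov arguments [12].

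That a maximum converts centered noise into bias is familiar from Q-learning [13], and a related bias in primal-dual dynamics with sampled constraints is analyzed in [14]. For reflected diffusions, deterministic and stochastic stability are known to differ [15].

Several of our tools have established origins. The formula for the escape speed is a stochastic counterpart of results of Pazy [16] and Kohlberg and Neyman [17]. Attaching a drift to each face is an idea from random walks in orthants [18]. Stationary laws on horofunctions are used in [19], and distances weighted by Lyapunov functions in [20], [10].

*Contributions:* We consider $dX=(f(X)+u)\,dt+\Sigma\,dW$, where $f$ is time-invariant, Lipschitz and GW-LS-C, $u$ is constant and $\Sigma$ is invertible. We prove the following.

1. Noise never changes the optimal linear decay rate if the norm is differentiable. In every other norm, it can cause escape at linear speed (Theorem III.4).
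2. If $f$ is odd and $u=0$, linear-exponential convergence holds in every norm and at every noise level (Theorem III.7).
3. If the norm is differentiable or polyhedral, the set $\mathcal U$ of stabilizing inputs is nonempty and open, its boundary has measure zero, and $\|X_t\|/t\to\operatorname{dist}(u,\mathcal U)$ almost surely (Theorem IV.3). This covers all weighted $\ell_p$ norms, $1\le p\le\infty$.
4. With noise, the linear programming dynamics of [1] converge linear-exponentially exactly when the program is strictly feasible and its solution set is nonempty and bounded (Theorem V.1).

We borrow from [1], [2] the comparison of a distant initial condition with a nearer one on the same ray. We go beyond the robustness theorem of [1] in three respects. First, the noise need not be small. Second, the global and local norms may differ. Third, our conditions are necessary as well as sufficient. Results 2 and 3 do not follow from the deterministic convergence bound (Remark IV.5). Unlike those of [1], our exponential rates are not explicit.

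## II. Mathematical Preliminaries

We write $a_+=\max\{a,0\}$, entrywise for vectors. The letter $C$ denotes constants that may change from line to line.

*a) Norms:* The set $\partial\|x\|$ consists of the linear functionals $\ell$ with $\ell\le\|\cdot\|$ and $\ell(x)=\|x\|$. The one-sided derivative of the norm at $x$ in direction $z$ is $\max_{\ell\in\partial\|x\|}\ell(z)$.

A norm is *smooth* if it is differentiable away from the origin, that is, if $\partial\|x\|=\{\ell_x\}$ is a singleton for $x\ne0$. The map $x\mapsto\ell_x$ is then continuous and invariant under positive scaling, so
$$\ell_{x+z}-\ell_x\to0\quad\text{as }\|x\|\to\infty,\text{ uniformly for bounded }z. \tag{1}$$
A norm is *polyhedral* if $\|x\|=\max_{\ell\in\Lambda}\ell(x)$ for a finite set $\Lambda=-\Lambda$.

*b) Two classical inequalities:* Hoffman's bound [21] states that, for finitely many linear functionals $a_i$, there is $H$ such that the distance from any $x$ to $\{y: a_i(y)\le0\ \forall i\}$ is at most $H\max_i a_i(x)_+$.

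Let $W$ be a standard Brownian motion in $\mathbb R^n$. The Gaussian Poincaré inequality [22, Ch. 5] implies that a square-integrable functional $G(W)$ has variance at most $K^2$ if $|G(W+h)-G(W)|\le K\|\dot h\|_{L^2}$ for all absolutely continuous $h$ with $h(0)=0$.

*c) Contraction:* A vector field $f$ is *contracting with rate $c\ge0$* on an open convex set if
$$\ell(f(x)-f(y))\le-c\|x-y\|\quad\text{for all $x,y$ in the set and all }\ell\in\partial\|x-y\|. \tag{2}$$
The contraction is *strong* if $c>0$ and *weak* if $c=0$. For Lipschitz $f$, this is equivalent to the log-norm condition $\mu(Df)\le-c$ a.e. used in [1]; see [4].

## III. Linear-Exponential Convergence of Noisy GW-LS-C Systems

Consider
$$dX_t=(f(X_t)+u)\,dt+\Sigma\,dW_t, \tag{3}$$
where $u\in\mathbb R^n$ and, unless stated otherwise, $\Sigma$ is invertible. We denote the solution starting at $x$ by $X_t^{x,u}$, omitting $u$ when it is fixed. All solutions are driven by the same $W$.

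> **Assumption 1.** There are norms $\|\cdot\|$ and $\|\cdot\|_{\rm loc}$ on $\mathbb R^n$ such that
>
> (A1) $f$ is $L$-Lipschitz and weakly contracting on $\mathbb R^n$ with respect to $\|\cdot\|$;
>
> (A2) $f$ is strongly contracting with respect to $\|\cdot\|_{\rm loc}$ on an open convex neighborhood $\mathcal S$ of $0$;
>
> (A3) $f(0)=0$.

This assumption is in force throughout Sections III and IV. Let $\phi_t$ be the flow of $\dot x=f(x)$. The function $\|\phi_t(x)\|$ is nonincreasing in $t$. As in [1], it tends to zero uniformly on bounded sets, and there are $c_0,r>0$ with
$$\|\phi_t(x)\|\le(\|x\|-c_0t)_++r. \tag{4}$$
Indeed, choose $r,\tau$ such that $\|\phi_\tau(y)\|\le\|y\|/2$ for $\|y\|\le r$. Comparison along a ray gives $\|\phi_\tau(x)\|\le\|x\|-\frac12\min\{r,\|x\|\}$, so $c_0=r/(2\tau)$ works.

**Definition 1 (Stabilizing input).** System (3) *converges linear-exponentially* if it has an invariant probability law $\pi$ with finite mean, and there are $q,c_{\rm lin},c_{\rm exp}>0$ such that, for all $x$,
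$$\mathbb E\|X_t^x-X_t^\star\|\le\begin{cases}\|x\|+q-c_{\rm lin}t,&t\le t_c:=\|x\|/c_{\rm lin},\\ q\,e^{-c_{\rm exp}(t-t_c)},&t>t_c.\end{cases} \tag{5}$$
Here $X^\star$ is the solution with $X_0^\star\sim\pi$ independent of $W$. We then call $u$ *stabilizing*. The set of stabilizing inputs is denoted by $\mathcal U$.

The right side of (5) is the linear-exponential function of [1]. It also bounds the 1-Wasserstein distance to $\pi$, so $\pi$ is unique. Moving the origin only changes $q$.

**Lemma III.1 (Basic estimates).** Let $\Sigma$ be arbitrary. In (i) and (iii), replace $f(x)$ by $f(x)-\varepsilon x$, where $\varepsilon\ge0$.

(i) Solutions $X,Y$ with locally integrable inputs $u_t,w_t$ satisfy, for a.e. $t$,
$$\tfrac{d}{dt}\|X_t-Y_t\|\le-\varepsilon\|X_t-Y_t\|+\max_{\ell\in\partial\|X_t-Y_t\|}\ell(u_t-w_t).$$

(ii) For all $x$ and $t\le T$,
$$\|X_t^{x,u}-\phi_t(x)\|\le M_T:=e^{LT}\sup_{s\le T}\|su+\Sigma W_s\|.$$
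The variable $M_T$ has all exponential moments. If $\Sigma$ is invertible, then $\mathbb P(M_T\le\eta)>0$ for every $\eta>0$.

(iii) For a deterministic initial condition and a constant input,
$$\mathbb E\|X_t-\mathbb EX_t\|\le C_0\Big(\int_0^te^{-2\varepsilon s}ds\Big)^{1/2},$$
where $C_0$ depends only on $\Sigma$ and the norm.

*Proof:* The noise cancels in $X-Y$, so (i) follows from (2). Item (ii) follows from Gronwall's inequality, Gaussian tails and the full support of Wiener measure.

Replacing $W$ by $W+h$ adds the input $\Sigma\dot h$. By (i), this moves $X_t$ by at most $\int_0^te^{-\varepsilon(t-s)}\|\Sigma\dot h_s\|ds$. The Cauchy–Schwarz and Poincaré inequalities, applied to each coordinate, give (iii). ∎

We measure radial motion by
$$\Delta_T(x)=\mathbb E\|X_T^x\|-\|x\|,\qquad\beta(T)=\Delta_T(0),\qquad\alpha(T)=\limsup_{\|x\|\to\infty}\Delta_T(x),$$
adding $u$ as an argument when needed. Lemma III.1(i) and the Markov property give
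$$\Delta_T\le\beta(T),\qquad\Delta_{T+S}(x)=\Delta_T(x)+\mathbb E\,\Delta_S(X_T^x). \tag{6}$$

Call a sequence $(x_j)$ *$T$-slow* if $\|x_j\|\to\infty$ and $\inf_j\Delta_T(x_j)>-\infty$. By Lemma III.1(ii) and the monotonicity of $\|\phi_t(x_j)\|$, such a sequence satisfies, for each noise path,
$$\|\phi_t(x_j)\|=\|x_j\|+O(1),\qquad\|X_t^{x_j}\|=\|x_j\|+O(1), \tag{7}$$
uniformly in $j$ and $t\le T$.

**Lemma III.2 (Escape speed and far-field rate).** Let $\Sigma$ be arbitrary. Over integers $T\ge1$, the limits
$$v(u)=\lim_{T\to\infty}\frac{\beta(T,u)}T,\qquad\rho(u)=\lim_{T\to\infty}\frac{\alpha(T,u)}T\in[-\infty,\infty)$$
exist and equal the corresponding infima. Both are 1-Lipschitz in $u$, where $\rho\equiv-\infty$ is allowed. Moreover:

(i) $\|X_t^{x,u}\|/t\to v(u)$ almost surely, and $v=\max\{\rho,0\}$;

(ii) $\mathcal Z:=\{u:v(u)=0\}$ is nonempty and closed, and $v(u)=\operatorname{dist}(u,\mathcal Z)$;

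(iii) if $\Sigma=0$, then $\mathcal Z$ is the closure of $-f(\mathbb R^n)$.

*Proof:* By (6), $\beta$ is subadditive. Suppose that $\|x_j\|\to\infty$ and $\Delta_{T+S}(x_j)\to\alpha(T+S)>-\infty$. By (6), the sequence is $T$-slow. Then (6), (7) and Fatou's lemma give $\alpha(T+S)\le\alpha(T)+\alpha(S)$. Subadditivity yields the limits. The Lipschitz property follows from $|\Delta_T(x,u)-\Delta_T(x,w)|\le T\|u-w\|$.

(i) Pathwise nonexpansiveness makes $\|X_k^0\|$ subadditive under the shift of the noise. Kingman's theorem gives the almost sure limit along integers. For $t\in[k,k+1]$ we have
$$\|X_{k+1}\|-2M^{(k)}\le\|X_t\|\le\|X_k\|+M^{(k)},$$
where the $M^{(k)}$ are copies of $M_1$, so the limit holds along all times. It does not depend on $x$.

Clearly $\rho\le v$. If $v>0$, then $\|X^0_{kT}\|\to\infty$, so (6) gives $\limsup_k[\beta((k+1)T)-\beta(kT)]\le\alpha(T)$. Hence $v\le\rho$.

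(ii) Let $Y$ solve $dY=(f(Y)-\varepsilon Y+u)dt+\Sigma\,dW$ with $Y_0=0$ and $\varepsilon>0$. Lemma III.1(i) gives
$$\mathbb E\|Y_{s+T}\|\le e^{-\varepsilon T}\mathbb E\|Y_s\|+\mathbb E\|Y_T\|,\qquad\|\mathbb EY_{s+T}-\mathbb EY_T\|\le e^{-\varepsilon T}\mathbb E\|Y_s\|.$$
Thus $\mathbb E\|Y_s\|$ is bounded, $z_\varepsilon:=\varepsilon\lim_s\mathbb EY_s$ exists, and $\|z_\varepsilon\|\le\varepsilon\,\mathbb E\|Y_T\|/(1-e^{-\varepsilon T})$. As $\varepsilon\to0$, this bound tends to $\beta(T,u)/T$. Therefore $\limsup_{\varepsilon\to0}\|z_\varepsilon\|\le v(u)$.

The process $Y$ also solves (3) with input $u-\varepsilon Y_t$. Hence
$$\beta(t,u-z_\varepsilon)\le\mathbb E\|Y_t\|+\int_0^t\mathbb E\|\varepsilon Y_s-z_\varepsilon\|\,ds,$$
and Lemma III.1(iii) gives $v(u-z_\varepsilon)\le C_0\sqrt\varepsilon$. Any limit point $z$ of $z_\varepsilon$ satisfies $u-z\in\mathcal Z$ and $\|z\|\le v(u)$. The reverse inequality $v(u)\le\operatorname{dist}(u,\mathcal Z)$ is the Lipschitz property.

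(iii) Without noise, $u-z_\varepsilon=-f(\lim_sY_s)$, and $z_\varepsilon\to0$ for $u\in\mathcal Z$. Conversely, $v(u)=0$ whenever $f+u$ has a zero. ∎

**Theorem III.3 (Exact convergence criterion).** In every norm, $\mathcal U=\{u:\rho(u)<0\}$. In particular, $\mathcal U$ is an open subset of $\mathbb R^n$ contained in $\mathcal Z$. For $u\in\mathcal U$, the supremum of the admissible rates $c_{\rm lin}$ is $-\rho(u)$, and $\pi$ has a finite exponential moment.

*Proof:* Inequality (5) implies $\alpha(T)\le-c_{\rm lin}T+C$, so $\rho\le-c_{\rm lin}$. Conversely, fix $0<c_1<-\rho$.

*Step 1: Moments.* Choose $T,\eta,R>0$ with $\Delta_T(x)\le-c_1T-\eta$ for $\|x\|\ge R$. The centered variable $\xi=\|X_T^x\|-\mathbb E\|X_T^x\|$ satisfies $|\xi|\le M_T+\mathbb EM_T$. Thus there is $\theta_0>0$, independent of $x$, such that $\mathbb Ee^{\theta\xi}\le1+C\theta^2\le e^{\theta\eta}$ for $0<\theta\le\theta_0$. Also, $\|X_t^x\|\le\|x\|+M_T$ for $t\le T$. Iteration gives
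$$\mathbb Ee^{\theta\|X_t^x\|}\le B_\theta\big(e^{\theta(\|x\|-c_1t)}+1\big)\quad\text{for all }x,t. \tag{8}$$
The process is Feller, so the Krylov–Bogoliubov argument yields an invariant law with $\int e^{\theta_0\|x\|}d\pi<\infty$.

*Step 2: Contraction.* Put $V(x)=e^{\theta_0\|x\|/2}$, $\Psi(x,y)=V(x)+V(y)$ and $B=B_{\theta_0/2}$. For large $S$, (8) gives $\mathbb E\Psi(X_S^x,X_S^y)\le\Psi(x,y)/2+2B$.

Choose $\epsilon$ so that the closed ball of radius $2\epsilon$ lies in $\mathcal S$. Choose $t_1$ so that $\|\phi_t(x)\|\le\epsilon$ whenever $t\ge t_1$ and $V(x)\le8B$. If $\Psi(x,y)\le8B$ and $M_S\le\epsilon$, both solutions stay in $\mathcal S$ during $[t_1,S]$. For large $S$, (A2) then gives $\|X_S^x-X_S^y\|\le\frac12\|x-y\|$.

Fix such an $S$, and set
$$p=\mathbb P(M_S\le\epsilon)>0,\qquad\kappa=\frac p{8B},\qquad d(x,y)=\|x-y\|\,(1+\kappa\Psi(x,y)).$$
Since distances never increase,
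$$\frac{\mathbb E\,d(X_S^x,X_S^y)}{\|x-y\|}\le\begin{cases}1-p/4+\kappa\Psi/2,&\Psi\le8B,\\1+3\kappa\Psi/4,&\Psi>8B.\end{cases}$$
In each case the bound is at most $(1-p/8)(1+\kappa\Psi)$. Consequently, for some $c_2>0$,
$$\mathbb E\|X_t^x-X_t^y\|\le Ce^{-c_2t}\big(V(x)^2+V(y)^2\big). \tag{9}$$

*Step 3: The two phases.* Let $t_c=\|x\|/c_1$. By (8), $\mathbb EV(X^x_{t_c})^2\le2B_{\theta_0}$. Applying (9) from time $t_c$ gives the second line of (5) for $t\ge t_c$, with $q$ independent of $x$. For $t<t_c$, let $y=c_1t\,x/\|x\|$, whose crossing time is $t$. Then
$$\mathbb E\|X_t^x-X_t^\star\|\le\|x-y\|+q=\|x\|-c_1t+q.\qquad∎$$

### A. Convergence with Respect to Smooth Norms

**Theorem III.4 (Smoothness characterizes robustness to noise).**

(i) If $\|\cdot\|$ is smooth, then $\rho$ is the same function for every $\Sigma$, including $\Sigma=0$. In particular, $0\in\mathcal U$.

(ii) If $\|\cdot\|$ is not smooth, then for every invertible $\Sigma$ there is an $f$ satisfying Assumption 1, with $\|\cdot\|_{\rm loc}=\|\cdot\|$, for which $v(0)>0$.

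*Proof:* (i) Let $y_t$ be the noise-free solution with the same input and initial condition as $X_t$, and let $D_t=X_t-y_t$. Take a smooth probability density $\psi$ supported in the ball of radius $\eta$, and set $N(z)=\int\|z-\zeta\|\psi(\zeta)d\zeta$. By (A1), $\ell_{z-\zeta}(f(y+z)-f(y))\le L\|\zeta\|$. Hence
$$\nabla N(z)\cdot(f(y+z)-f(y))\le L\eta.$$
Moreover, (1) shows that $\nabla^2N(z)=\int(\ell_{z-\zeta}-\ell_z)\otimes\nabla\psi(\zeta)\,d\zeta$ tends to zero at infinity.

By Itô's formula, the drift of $N(D_t)$ is at most $(L+1)\eta$ whenever $\|D_t\|$ exceeds some $R_\eta$. Its martingale part $m_t$ has quadratic variation at most $Ct$. Integrating pathwise from the last time $t\le T$ at which $\|D_t\|\le R_\eta$ gives
$$\|D_T\|\le R_\eta+2\eta+(L+1)\eta T+2\sup_{t\le T}|m_t|.$$
Since $\eta$ is arbitrary, $\sup_x\mathbb E\|D_T\|=o(T)$. Thus noise does not change $\rho$, and (4) gives $\rho(0)\le-c_0$.

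(ii) Choose a unit vector $e$ for which $\partial\|e\|$ contains distinct functionals $\ell_1,\ell_2$, and let $P(z)=\max\{\ell_1(z),\ell_2(z)\}$. For $\kappa,r>0$, define
$$f(x)=\kappa\big((\|x\|-r)_+\,e-x\big).$$
The map $x\mapsto(\|x\|-r)_+e$ is nonexpansive and vanishes near $0$, so Assumption 1 holds.

Let $dO=-\kappa O\,dt+\Sigma\,dW$ with $O_0=0$. Then $X_t^0=O_t+a_te$, where
$$\dot a=\kappa\big((\|O+ae\|-r)_+-a\big)\ge\kappa(P(O)-r).$$
The centered Gaussian vector $O_t$ has covariance tending to $\Sigma\Sigma^\top/(2\kappa)$. Therefore
$$v(0)\ge\sqrt{\kappa/2}\;\mathbb EP(\Sigma W_1)-\kappa r. \tag{10}$$
Here $\mathbb EP(\Sigma W_1)=\frac12\mathbb E|(\ell_1-\ell_2)(\Sigma W_1)|>0$, so the right side is positive for small $r$. ∎

**Remark III.5 (Small noise).** In every norm,
$$\rho(u)\le-c_0+\|u\|+\sqrt{2L}\,\mathbb E\|\Sigma W_1\|.$$
To see this, take $O$ as above with $\kappa=L$. Then $X-O$ solves the noise-free equation with an input of norm at most $\|u\|+2L\|O_t\|$. The example in (10) has $c_0=\kappa r$ and $L=2\kappa$. Thus, for a fixed nonsmooth norm and $\Sigma=\sigma I$, the worst-case critical intensity has order $c_0/\sqrt L$.

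### B. Convergence of Odd Dynamics with Respect to Arbitrary Norms

Define
$$\Gamma(x,y)=\|x\|+\|y\|-\|x-y\|\ge0.$$
This is the extra length needed to travel from $x$ to $y$ through the origin. The next lemma shows that two distant solutions with bounded $\Gamma$ approach each other, whatever the noise level.

**Lemma III.6 (Shortening through the origin).** For each $u$ and $K>0$ there are $R,\delta>0$ with the following property. Any solutions $X,Y$ of (3), with integrable initial conditions independent of $W$, satisfy for every integer $N\ge0$
$$\mathbb E\|X_N-Y_N\|\le\mathbb E\|X_0-Y_0\|+1-\delta\sum_{k<N}p_k,$$
where $p_k=\mathbb P\big(\|X_k\|\ge R,\ \|Y_k\|\ge R,\ \Gamma(X_k,Y_k)\le K\big)$.

*Proof:* Choose an integer $\tau$ with $2c_0\tau\ge K+2r+3$. Put $R=c_0\tau$ and $p=\mathbb P(M_\tau\le1)>0$. If $\|x\|,\|y\|\ge R$, $\Gamma(x,y)\le K$ and $M_\tau\le1$, then (4) gives
$$\|X_\tau^x-X_\tau^y\|\le\|x\|+\|y\|-2c_0\tau+2r+2\le\|x-y\|-1.$$
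The nonincreasing sequence $d_k=\mathbb E\|X_k-Y_k\|$ therefore satisfies $d_k-d_{k+\tau}\ge p\,p_k$. Summing over $k\le N-\tau$ gives $\tau(d_0-d_N)\ge p(\sum_{k<N}p_k-\tau)$. Take $\delta=p/\tau$. ∎

**Theorem III.7 (Odd dynamics).** If $f(-x)=-f(x)$ for all $x$, then $0\in\mathcal U$, for every norm and every invertible $\Sigma$.

*Proof:* Let $u=0$. The processes $X^x$ and $-X^{-x}$ have the same law. In particular $\mathbb EX_t^0=0$, so $\beta(t)\le C_0\sqrt t$ by Lemma III.1(iii).

Suppose that $\rho(0)\ge0$, so that $\alpha(T)\ge0$ for every integer $T$. Using (7), choose $x_N$ with
$$\Delta_{2N}(x_N)\ge-1,\qquad\mathbb P\Big(\min_{t\le2N}\|X_t^{x_N}\|\le N\Big)\le1/N.$$
By (6), $|\Delta_k(x_N)|\le1+C_0\sqrt{2N}$ for all $k\le2N$.

Let $\mu_N$ be the average of the laws of $X_k^{x_N}$ over $0\le k<N$. Take $\xi_N\sim\mu_N$ independent of $W$, and let $X,Y$ start from $\xi_N,-\xi_N$. For each fixed integer $k$, as $N\to\infty$:

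(a) $X_k$ and $-Y_k$ have the same law, within $k/N$ of $\mu_N$ in total variation. In particular, their norms tend to infinity in probability.

(b) $\mathbb E\|X_k\|-\mathbb E\|\xi_N\|=\frac1N\sum_{i<k}(\Delta_{N+i}(x_N)-\Delta_i(x_N))\to0$.

(c) $\|X_k+Y_k\|\le2M_k$, because $\phi_k$ is odd.

By (a), (c) and Lemma A.1 in the Appendix, there are a subsequence and a constant $K$, *both independent of $k$*, such that $\liminf_N\mathbb P(\Gamma(X_k,Y_k)\le K)\ge1/2$. Along this subsequence, Lemma III.6 gives, for each fixed integer $T$,
$$\mathbb E\|X_T-Y_T\|\le2\,\mathbb E\|\xi_N\|+1-\delta T/2+o(1).$$
On the other hand, symmetry and Lemma III.1(iii) give, for every $x$,
$$\mathbb E\|X_T^x-X_T^{-x}\|\ge2\|\mathbb EX_T^x\|\ge2\,\mathbb E\|X_T^x\|-2C_0\sqrt T.$$
Integrating against $\mu_N$ and using (b), we obtain $\delta T/2\le1+2C_0\sqrt T$ for all $T$. This is impossible, so $\rho(0)<0$. ∎

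## IV. Stabilization by Constant External Inputs

We now drop the symmetry. In a polyhedral norm, noise may create a different outward drift along each face of the unit ball. The $\ell_1$ ball has $3^n-1$ proper faces, whereas $u$ has only $n$ components. We show that a single input nevertheless controls all of them.

We first prove two lemmas for a polyhedral norm $\|x\|=\max_{\ell\in\Lambda}\ell(x)$. Define the *gaps* $g_\ell(x)=\|x\|-\ell(x)$. For $F\subseteq\Lambda$, put
$$\mathcal C_F(R)=\{x:\|x\|\ge R,\ g_\ell(x)\ge R\text{ for all }\ell\in\Lambda\setminus F\},\qquad\alpha_F(T)=\lim_{R\to\infty}\sup_{\mathcal C_F(R)}\Delta_T.$$
An *$F$-sequence* is a sequence that eventually lies in each $\mathcal C_F(R)$. The quantity $\alpha_F$ is nondecreasing in $F$, with $\alpha_\emptyset=-\infty$ and $\alpha_\Lambda=\alpha$.

**Lemma IV.1 (Rates along faces).**

(i) If $(x_j)$ is a $T$-slow $F$-sequence, then for each noise path $(X_t^{x_j})_j$ is an $F$-sequence, uniformly in $t\le T$.

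(ii) The limit $\rho_F(u)=\lim_T\alpha_F(T,u)/T=\inf_T\alpha_F(T,u)/T$ exists. It is 1-Lipschitz in $u$ or identically $-\infty$.

(iii) If $u\in\mathcal Z$, then $\rho_F(w)\le\max_{\ell\in F}\ell(w-u)$ for all $w$.

(iv) Call a nonempty $F$ *essential at $u$* if $\rho_F(u)>\rho_{F'}(u)$ for every $F'\subsetneq F$. For such an $F$, there is a unit vector $e$ with $F=\{\ell\in\Lambda:\ell(e)=1\}$.

*Proof:* (i) By Hoffman's bound, every $x$ is within $Hg_\ell(x)$ of a point $y$ with $g_\ell(y)=0$. Since $\ell(f(y))\le0$, we have $\ell(f(x))\le LHg_\ell(x)$. The function $z(t)=\|x\|-\ell(\phi_t(x))$ is at least $g_\ell(\phi_t(x))$, so $\dot z\ge-LHz$. Thus $z(t)\ge e^{-LHt}g_\ell(x)$. Now apply (7) and Lemma III.1(ii).

(ii) By (i), the subadditivity and Lipschitz arguments of Lemma III.2 apply to $\alpha_F$.

(iii) We may assume that $\rho_F(w)>-\infty$. Take an $F$-sequence with $\Delta_T(x_j,w)\to\alpha_F(T,w)$. By (i), for each noise path and all large $j$, only functionals in $F$ attain the norm of $X_t^{x_j,w}-X_t^{0,u}$ during $[0,T]$. Lemma III.1(i) then gives
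$$\|X_T^{x_j,w}\|-\|x_j\|\le T\max_{\ell\in F}\ell(w-u)+\|X_T^{0,u}\|.$$
The left side is always at most $\|X_T^{0,w}\|$. Fatou's lemma therefore gives $\alpha_F(T,w)\le T\max_{\ell\in F}\ell(w-u)+\beta(T,u)$. Divide by $T$ and use $v(u)=0$.

(iv) Choose $T$ with $\alpha_{F'}(T)<\alpha_F(T)$ for all $F'\subsetneq F$, and an $F$-sequence with $\Delta_T(x_j)\to\alpha_F(T)$. For each $\ell\in F$, the gaps $g_\ell(x_j)$ are bounded, since otherwise a subsequence would be an $(F\setminus\{\ell\})$-sequence. By Hoffman's bound, $x_j$ is at bounded distance from a point $y_j$ at which all these gaps vanish. Take $e=y_j/\|y_j\|$ for large $j$. ∎

The next lemma is the central estimate. It says that two essential faces containing opposite functionals have an inward total drift.

**Lemma IV.2 (Opposite faces).** If $F$ and $G$ are essential at $u$ and $F\cap(-G)\ne\emptyset$, then $\rho_F(u)+\rho_G(u)<0$.

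*Proof:* Fix $\ell\in F$ with $-\ell\in G$.

*Step 1: An extremal solution usually has a bounded gap.* Choose $\eta>0$ with $\rho_{F\setminus\{\ell\}}<\rho_F-9\eta$. Then choose an integer $T$ and $K>0$ such that
$$\Delta_T\le T(\rho_F+\eta)\ \text{ on }\mathcal C_F(K),\qquad\Delta_T\le T(\rho_F-9\eta)\ \text{ on }\mathcal C_{F\setminus\{\ell\}}(K). \tag{11}$$
For a large even $N$, take an $F$-sequence with $\Delta_{2N}(x_j)\to\alpha_F(2N)\ge2N\rho_F$. By (6) and Lemma IV.1(i),
$$\liminf_j\Delta_k(x_j)\ge2N\rho_F-\alpha_F(2N-k)\ge k\rho_F-o(N),$$
uniformly over integers $k\le2N$. We can therefore choose $x$, depending on $N$, such that $X=X^x$ satisfies
$$\Delta_k(x)\ge k\rho_F-o(N),\qquad\mathbb P(X_k\notin\mathcal C_F(N))\le1/N\qquad(k\le2N). \tag{12}$$
By (6) and (12),
$$\sum_{k<N}\mathbb E\Delta_T(X_k)=\sum_{i<T}\big(\Delta_{N+i}(x)-\Delta_i(x)\big)\ge TN\rho_F-o(N).$$
By (11), (12) and $\Delta_T\le\beta(T)$, the same sum is at most
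$$TN(\rho_F+\eta)-10\eta T\sum_{k<N}\mathbb P(g_\ell(X_k)\ge K)+O(1).$$
Hence
$$\sum_{k<N}\mathbb P(g_\ell(X_k)\ge K)\le N/10+o(N). \tag{13}$$
Applying the same argument to $G$ and $-\ell$ gives a constant $K'$ and a solution $Y=X^y$ satisfying the analogues of (12) and (13).

*Step 2: The two solutions approach each other.* Since $\|X_k-Y_k\|\ge\ell(X_k)-\ell(Y_k)$, we have
$$\Gamma(X_k,Y_k)\le g_\ell(X_k)+g_{-\ell}(Y_k).$$
Apply Lemma III.6 with the constant $K+K'$. By (12) and (13), $\sum_{k<N}p_k\ge3N/4$ for large $N$. Thus $\sum_{k<N/2}p_k\ge N/4$, and some $k\in[N/2,N)$ has $p_k\ge1/2$. For this $k$, (12) and Lemma III.6 give
$$\mathbb E\,\Gamma(X_k,Y_k)\ge\Gamma(x,y)+k(\rho_F+\rho_G)+\delta N/4-o(N). \tag{14}$$

*Step 3: Concentration.* The function $\Gamma$ is 2-Lipschitz in each argument. Lemma III.1(iii) therefore gives
$$\mathbb E\big|\Gamma(X_k,Y_k)-\Gamma(\mathbb EX_k,\mathbb EY_k)\big|\le4C_0\sqrt N.$$
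Since $\Gamma(X_k,Y_k)\le K+K'$ with probability at least $1/2$, it follows that $\mathbb E\,\Gamma(X_k,Y_k)\le K+K'+12C_0\sqrt N$. If $\rho_F+\rho_G\ge0$, this contradicts (14) for large $N$. ∎

We now prove the main result.

**Theorem IV.3 (A constant input always stabilizes).** Let Assumption 1 hold with $\|\cdot\|$ smooth or polyhedral, and let $\Sigma$ be any invertible matrix. Then:

(i) $\mathcal U$ is nonempty, $\overline{\mathcal U}=\mathcal Z$ and $\mathcal U=\operatorname{int}\mathcal Z$;

(ii) for every $x$ and $u$, almost surely,
$$\lim_{t\to\infty}\frac{\|X_t^{x,u}\|}{t}=\operatorname{dist}(u,\mathcal U);$$

(iii) $\partial\mathcal U$ has Lebesgue measure zero. Thus, for almost every $u$, either (3) converges linear-exponentially or every solution escapes at a positive linear speed.

*Proof:* By Lemma III.2 and Theorem III.3, it suffices to prove that $\mathcal U$ is dense in $\mathcal Z$, and that $\mathcal Z\setminus\mathcal U$ is a null set containing no interior point of $\mathcal Z$.

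*Polyhedral norms: density.* For $u\in\mathcal Z$, all the rates $\rho_F(u)$ are nonpositive. Put $\mathcal N(u)=\{F:\rho_F(u)=0\}$. Then $u\in\mathcal U$ exactly when $\mathcal N(u)$ is empty.

Let $\mathcal O$ be an open set meeting $\mathcal Z$, and choose $u\in\mathcal O\cap\mathcal Z$ minimizing the cardinality of $\mathcal N(u)$. For $u'\in\mathcal Z$ near $u$, continuity gives $\mathcal N(u')\subseteq\mathcal N(u)$. Minimality then gives
$$\mathcal N(u')=\mathcal N(u). \tag{15}$$
Suppose that $\mathcal N(u)$ is nonempty, and let $F$ be a minimal member under inclusion. It is essential at $u$, and hence at all nearby inputs. Take $e$ from Lemma IV.1(iv), and set $w=u-\epsilon e$ with $\epsilon>0$ small.

Let $u'$ be a point of $\mathcal Z$ nearest to $w$, so that $\|u'-w\|=v(w)\le\epsilon$. By (15), $\rho_F(u')=0$. Lemma IV.1(iii) then provides $\ell\in F$ with $\ell(u'-u)\ge0$. Consequently,
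$$v(w)=\|u'-w\|\ge\ell(u'-u)+\epsilon\,\ell(e)\ge\epsilon.$$
Thus $\rho(w)=v(w)=\epsilon$.

Choose a minimal $G$ with $\rho_G(w)=\epsilon$. It is essential at $w$. Lemma IV.1(iii) gives $\epsilon\le\max_{\ell\in G}\ell(-\epsilon e)$, so $F\cap(-G)\ne\emptyset$. But $\rho_F(w)\ge\rho_F(u)-\epsilon=-\epsilon$, and hence $\rho_F(w)+\rho_G(w)\ge0$. This contradicts Lemma IV.2. Therefore $u\in\mathcal U$.

*Polyhedral norms: boundary.* Let $u\in\mathcal Z\setminus\mathcal U$. Take a minimal $F\in\mathcal N(u)$ and the corresponding vector $e$. By Lemma IV.1(iii), every $u'\in\mathcal Z$ satisfies $\max_{\ell\in F}\ell(u-u')\ge0$. Thus $\mathcal Z$ misses the open cone
$$u+\{z:\ell(z)>0\text{ for all }\ell\in F\},$$
which contains $u+e$. So $u$ is neither an interior point nor a Lebesgue density point of $\mathcal Z$. By the density theorem, $\mathcal Z\setminus\mathcal U$ is null.

*Smooth norms.* By Theorem III.4(i), we may compute $\rho$ and $v$ with $\Sigma=0$. We claim that
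$$\rho(\theta u)\le-(1-\theta)c_0\qquad\text{for }u\in\mathcal Z,\ 0\le\theta<1. \tag{16}$$
Assume that $\rho(\theta u)>-\infty$, and take a $T$-slow sequence with $\Delta_T(x_j,\theta u)\to\alpha(T,\theta u)$. Let $x_j(t)$ be the corresponding solutions, and put $I_j=\int_0^T\ell_{x_j(t)}(u)\,dt$.

Compare $x_j(t)$ first with the solution from $0$ under input $u$, and then with $\phi_t(c_0T\,x_j/\|x_j\|)$. Both comparison solutions are bounded on $[0,T]$ uniformly in $j$. By (1), (4), (7) and Lemma III.1(i), as $j\to\infty$,
$$\Delta_T(x_j,\theta u)\le\beta(T,u)-(1-\theta)I_j+o(1),\qquad\Delta_T(x_j,\theta u)\le r-c_0T+\theta I_j+o(1).$$
Combining these with weights $\theta$ and $1-\theta$ cancels $I_j$. Letting $j\to\infty$, dividing by $T$ and letting $T\to\infty$ proves (16).

Thus $\theta\mathcal Z\subseteq\mathcal U$ for $0\le\theta<1$, which gives density. If $u\in\mathcal Z\setminus\mathcal U$, then $tu\notin\mathcal Z$ for every $t>1$. So $u$ is not an interior point of $\mathcal Z$, and each ray from the origin meets $\mathcal Z\setminus\mathcal U$ at most once. This set is therefore null. ∎

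**Remark IV.4 (Two neurons).** The Hopfield network
$$f(x)=\big(-x_1+(x_1-1)_++(x_2-1)_+,\ -x_2\big)$$
satisfies Assumption 1 in the $\ell_1$ norm. Let $\Sigma=\sigma I$. The second coordinate is an Ornstein–Uhlenbeck process, so the time average of $(x_2-1)_+$ tends to $m=\mathbb E(u_2-1+\sigma g/\sqrt2)_+$, where $g$ is standard normal.

The first coordinate has drift $u_1-1+(x_2-1)_+$, plus a restoring term that acts only below $1$. Hence $v(u)=(u_1+m-1)_+$ and $\mathcal U=\{u:u_1+m<1\}$. For large $\sigma$, the unforced network escapes, and a constant inhibitory input restores convergence.

**Remark IV.5 (The deterministic bound is not enough).** Let $\operatorname{sat}$ denote saturation at $\pm1$, and consider
$$f(x)=\big(-\operatorname{sat}(x_1)\operatorname{sat}(1-|x_2|),\ -x_2\big).$$
This field is odd, Lipschitz and locally strongly contracting. Its trajectories satisfy $\frac d{dt}\|x\|_1\le-\operatorname{sat}(\|x\|_1/2)$, so they converge linear-exponentially.

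For $\Sigma=\sigma I$ with $\sigma$ large, however, the stationary mean of $\operatorname{sat}(1-|x_2|)$ is below $-1/2$ for every $u_2$. Whatever $u_1$ is, the mean outward drift then exceeds $1/2$ in at least one of the regions $x_1>1$ and $x_1<-1$. Starting far out in that region contradicts (5), so no input is stabilizing. Theorems III.7 and IV.3 thus fail if weak contraction is replaced by the convergence bound that it implies.

## V. Linear Programs under Noise

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider
$$\min\ c^\top x\quad\text{subject to}\quad Ax\le b. \tag{17}$$
Its dual maximizes $-b^\top\lambda$ subject to $c+A^\top\lambda=0$ and $\lambda\ge0$. With $z=(x,\lambda)$, $\gamma>0$ and $y=Ax+\gamma\lambda-b$, the augmented primal-dual vector field of [23], [1] is
$$F_{\rm LP}(z)=\big(-c-\gamma^{-1}A^\top y_+,\ -\gamma\lambda+y_+\big).$$
It is Lipschitz and weakly contracting in the Euclidean norm [1, Section V]. The convergence theorem of [1] assumes a Hurwitz Jacobian at the optimum. With noise, there is an exact condition that needs neither this assumption nor uniqueness.

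**Theorem V.1 (Noisy primal-dual dynamics).** Let $\Sigma$ be invertible. The system $dz=F_{\rm LP}(z)dt+\Sigma\,dW$ converges linear-exponentially if and only if $Ax<b$ has a solution and the set of minimizers of (17) is nonempty and bounded. In that case, the stationary mean $(\bar x,\bar\lambda)$ satisfies
$$A\bar x<b,\qquad\bar\lambda>0,\qquad c+A^\top\bar\lambda=0,\qquad c^\top\bar x+b^\top\bar\lambda\le\tfrac12\operatorname{tr}(\Sigma\Sigma^\top).$$

*Proof:* If $Ad=0$ for some $d\ne0$, then $d^\top x_t$ is a Brownian motion with constant drift, and the set of minimizers is empty or unbounded. Both conditions then fail.

Otherwise, choose $n$ rows of $A$ forming an invertible matrix $A_B$. The map $z\mapsto(x,y)$ is a bijection, so there is a point $z_0$ at which $y_i>0$ on these rows and $y_i<0$ on the others. Near $z_0$ the field is affine, and its Jacobian is the direct sum of $-\gamma I$ and
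$$\begin{bmatrix}-\gamma^{-1}A_B^\top A_B&-A_B^\top\\A_B&0\end{bmatrix}.$$
A singular value decomposition reduces this matrix to $2\times2$ blocks with negative trace and positive determinant. The Jacobian is therefore Hurwitz. Hence $f(z)=F_{\rm LP}(z_0+z)-F_{\rm LP}(z_0)$ satisfies Assumption 1, and the translated system is (3) with input $F_{\rm LP}(z_0)$.

By Lemma III.2(iii) and Theorems III.4 and IV.3, convergence holds exactly when $0$ is interior to the closure of $\mathcal R=-F_{\rm LP}(\mathbb R^{n+m})$. Put $\mu=y_+/\gamma$ and $s=(-y)_+$. Then
$$-F_{\rm LP}(z)=(c+A^\top\mu,\ b-Ax-s), \tag{18}$$
where $x$ is arbitrary and $(\mu,s)$ ranges over all nonnegative complementary pairs. Linear programming duality, applied to perturbed costs and right-hand sides, gives
$$\mathcal R=(c+A^\top\mathbb R^m_{\ge0})\times(b-A\mathbb R^n-\mathbb R^m_{\ge0}).$$
This set is closed. Zero is interior to its second factor exactly when $Ax<b$ is feasible. Zero is interior to its first factor exactly when $c^\top d>0$ for all $d\ne0$ with $Ad\le0$. For a feasible program, this means that the set of minimizers is nonempty and bounded.

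For the last assertion, stationarity gives $\mathbb E_\pi F_{\rm LP}=0$. Hence $\bar\lambda=\mathbb E_\pi\mu$ and, by (18), $c+A^\top\bar\lambda=0$ and $b-A\bar x=\mathbb E_\pi s$. The noise is nondegenerate, so $\pi$ has full support and both expectations are strictly positive. Finally, Itô's formula for $\|z\|_2^2$ gives
$$\tfrac12\operatorname{tr}(\Sigma\Sigma^\top)=-\mathbb E_\pi[z^\top F_{\rm LP}(z)]=c^\top\bar x+b^\top\bar\lambda+\gamma\,\mathbb E_\pi\|\lambda-\mu\|_2^2.\qquad∎$$

*Example:* Take the box constraints $-1\le x_i\le1$, $i=1,2,3$, used in [1], and let $\Sigma=\sigma I_9$. The dynamics converge for every $\sigma>0$ and every cost vector, including those for which a whole face is optimal. The stationary mean is strictly primal and dual feasible, with duality gap at most $9\sigma^2/2$.

## VI. Conclusion

Additive noise can destabilize GW-LS-C dynamics exactly when the global norm is not smooth. Weak contraction nevertheless limits this instability. It never occurs for odd vector fields, and in polyhedral norms a constant input always removes it. For linear programs, we obtained a necessary and sufficient convergence condition and a bound on the stationary duality gap.

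We have not proved Theorem IV.3 for norms that are neither smooth nor polyhedral. Whether a stabilizing input always exists in such norms is left open.

## Appendix: Nearby Random Vectors with Nearly the Same Law

We use two facts from convex analysis. For a finite convex function $h$, the recession function $h^\infty(z)=\lim_{k\to\infty}h(kz)/k$ is the support function of $\operatorname{dom}h^*=\{\ell:\sup(\ell-h)<\infty\}$ [24, Theorem 13.3]. For a nonempty compact convex set with support function $P$, the Steiner point $\mathbb E[P(g)g]$, with $g$ a standard Gaussian vector, lies in the relative interior of the set [25, Sections 1.7 and 5.4].

**Lemma A.1.** Let $(\mu_N)$ be probability measures on $\mathbb R^n$, equipped with any norm. There are a subsequence and a constant $K$ with the following property. Suppose that the laws of $\xi_N$ and $\xi_N'$ are at vanishing total variation distance from $\mu_N$, and that $(\xi_N'-\xi_N)$ is tight. Then, along the subsequence,
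$$\liminf_N\ \mathbb P\big(\Gamma(\xi_N,-\xi_N')\le K\big)\ge1/2.$$

*Proof:* Let $\mathcal H$ be the space of convex 1-Lipschitz functions vanishing at $0$. It is compact and metrizable under locally uniform convergence. Define
$$h_x(z)=\|x+z\|-\|x\|,\qquad\tau_zh=h(z+\cdot)-h(z).$$
Choose a subsequence along which the image of $\mu_N$ under $x\mapsto h_x$ converges weakly to a law $\nu$ on $\mathcal H$.

For $h\in\mathcal H$, the set $\operatorname{dom}h^*$ is nonempty, bounded and convex. Let $\ell^h$ be the Steiner point of its closure. By the facts above, $\ell^h$ is a Borel function of $h$, belongs to $\operatorname{dom}h^*$, and is unchanged when $h$ is replaced by $\tau_zh$. Thus $\chi(h)=\sup(\ell^h-h)$ is finite and Borel. Choose $K_0$ with $\nu(\chi\le K_0)\ge3/4$.

If $\chi(h)\le K_0$ and $\chi(\tau_zh)\le K_0$, then
$$h(z/2)\ge\ell^h(z)/2-K_0,\qquad h(z/2)-h(z)\ge-\ell^h(z)/2-K_0.$$
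Adding these gives
$$h(z)-2h(z/2)\le2K_0. \tag{19}$$

Now put $z_N=\xi_N'-\xi_N$. The pairs $(h_{\xi_N},z_N)$ are tight, and $\tau_{z_N}h_{\xi_N}=h_{\xi_N'}$. In any weak limit $(h,z)$, both $h$ and $\tau_zh$ therefore have law $\nu$. So (19) holds with probability at least $1/2$. Finally,
$$\Gamma(\xi_N,-\xi_N')=h_{\xi_N}(z_N)-2h_{\xi_N}(z_N/2).$$
The portmanteau theorem, applied to the open set $\{(h,z):h(z)-2h(z/2)<2K_0+1\}$, proves the claim with $K=2K_0+1$. ∎
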